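\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[fleqn,leqno]{amsmath}
\usepackage{amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\DeclareMathOperator{\diag}{diag}
\newcommand{\C}{\mathbb C}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cK}{\mathcal K}
\newcommand{\cM}{\mathcal M}
\newcommand{\cN}{\mathcal N}
\newcommand{\cR}{\mathcal R}
\newcommand{\mini}[1]{\left[\begin{smallmatrix}#1\end{smallmatrix}\right]}

\title{A short derivation of the Kronecker form of\\
cross product--free matrix pencils}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zwaan determined the Kronecker canonical form of a cross product--free
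pencil from which the restricted singular values of a matrix triplet
$(A,B,C)$ can be computed. The original proof inserts the restricted
singular value decomposition and reorders a pencil with $20\times20$
blocks. This article gives a short proof of the same theorem, for
arbitrary complex matrices of compatible sizes, in which the pencil has
only $2\times2$ blocks. The sizes of the Jordan blocks follow from
evaluating three squared norms, and their numbers are given by dimensions
of null spaces. The decomposition is needed only in the last step, as the
definition of the restricted singular values.
\end{abstract}

\noindent\textbf{Key words.} Kronecker canonical form, Jordan chain,
Hermitian pencil, augmented matrix, restricted singular value
decomposition, RSVD, quotient singular value decomposition, QSVD.

\smallskip
\noindent\textbf{AMS subject classification.} 15A22; 15A18; 65F15


\section{Introduction}

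Consider matrices $A\in\C^{p\times q}$, $B\in\C^{p\times m}$, and
$C\in\C^{n\times q}$, and put
\begin{equation}\label{eq:HF}
  H=\begin{bmatrix}0&A\\A^*&0\end{bmatrix}
  \quad\text{and}\quad
  F=\begin{bmatrix}B&0\\0&C^*\end{bmatrix}.
\end{equation}
The classical eigenvalue problem for the restricted singular values of
$(A,B,C)$ is that of $H-\mu FF^*$; see De~Moor and Golub~\cite{MG91}. To
avoid the cross products in $FF^*$, Zwaan~\cite{Zwaan} proposed the pencil
\begin{equation}\label{eq:cpf}
  \cA-\lambda\cB=
  \begin{bmatrix}
    0&A&0&0\\ A^*&0&0&0\\ 0&0&I&0\\ 0&0&0&I
  \end{bmatrix}
  -\lambda
  \begin{bmatrix}
    0&0&B&0\\ 0&0&0&C^*\\ B^*&0&0&0\\ 0&C&0&0
  \end{bmatrix}
\end{equation}
and found its Kronecker canonical form (KCF) \cite[Thm.~13]{Zwaan}. The
proof given there, which is the only one known to us, starts from the
full block structure of the restricted singular value decomposition
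(RSVD) \cite{Zha91,MG91}. That structure turns \eqref{eq:cpf} into a
pencil with $20\times20$ blocks. Two explicit permutations separate it
into six pieces, and two lemmas on $4\times4$ pencils diagonalize the last
piece.

Our aim is to obtain the same theorem without this reduction. We only
need to read \eqref{eq:cpf} as
\begin{equation}\label{eq:two}
  \cA-\lambda\cB=
  \begin{bmatrix}H&0\\0&I\end{bmatrix}
  -\lambda\begin{bmatrix}0&F\\F^*&0\end{bmatrix},
\end{equation}
because the Jordan chains of \eqref{eq:two} can be found in a few lines
for every Hermitian $H$ and every $F$. This gives the singular part, the
blocks at zero and infinity, and the semisimplicity of all other
eigenvalues, without any decomposition of $A$, $B$, or $C$. A single
$2\times2$ determinant then connects the remaining eigenvalues with the
restricted singular values.

The tools are classical. Jordan chains are treated by, for example,
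Gohberg, Lancaster, and Rodman~\cite{GLR82}. The use of semidefiniteness
to limit the sizes of Kronecker blocks is a familiar idea; see Mehl,
Mehrmann, and Wojtylak~\cite{MMW18} for dissipative Hamiltonian pencils.
The reduction of semidefinite pencils such as $H-\mu FF^*$ goes back to
Fix and Heiberger~\cite{FH72}, and a canonical form can be found in Lin,
Xie, Grimes, and Bai~\cite[App.~A]{LXGB19}. Furthermore, \eqref{eq:two}
has the Schur complement $H-\lambda^2FF^*$, which relates it to the
trimmed linearizations of Byers, Mehrmann, and Xu~\cite{BMX08}. Our proof
does not depend on the results of these works.

Section~\ref{sec:kcf} recalls how chains determine the KCF, and
Section~\ref{sec:two} finds the chains of \eqref{eq:two}. Zwaan's theorem
and the eigenvectors follow in Section~\ref{sec:rsvd}, and the quotient
and ordinary cases in Section~\ref{sec:qsvd}. Section~\ref{sec:con}
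concludes.

We write $\cN(M)$, $\cR(M)$, and $M^*$ for the null space, range, and
Hermitian transpose of a matrix $M$. Norms are Euclidean, $e_k$ is the
$k$th unit vector, and $(w,s)$ is the column vector with $w$ on top of
$s$.


\section{The Kronecker canonical form}\label{sec:kcf}

Let $S$ be the $\ell\times\ell$ matrix with ones on the superdiagonal and
zeros elsewhere. The Jordan blocks of size $\ell$ at $\zeta\in\C$ and at
$\infty$ are
\[
  J_\ell(\zeta)=(\zeta I+S)-\lambda I
  \quad\text{and}\quad
  N_\ell=I-\lambda S.
\]
Two pencils are strictly equivalent if they differ by constant
nonsingular factors on the left and right. By Weierstrass's theorem, a
square pencil that is nonsingular for some value of $\lambda$ is strictly
equivalent to a direct sum of Jordan blocks. Whenever a pencil is strictly
equivalent to the direct sum of a zero block and Jordan blocks, that sum
is its KCF, which is unique up to the order of the blocks. See
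Gantmacher~\cite[Ch.~XII]{Gant} for both facts.

\begin{definition}
A \emph{chain of length $k$} for $\cA-\lambda\cB$ is a sequence of vectors
$z_1,\dots,z_k$, possibly zero, such that
\[
  (\cA-\zeta\cB)z_j=\cB z_{j-1}\quad(\text{at }\zeta\in\C)
  \qquad\text{or}\qquad
  \cB z_j=\cA z_{j-1}\quad(\text{at }\zeta=\infty)
\]
for $j=1,\dots,k$, where $z_0=0$. The first vectors $z_1$ of these chains
form a subspace $E_k(\zeta)$.
\end{definition}

The next lemma is the standard rule for counting Jordan blocks, with room
for a zero block.

\begin{lemma}\label{lem:count}
Let $\cA$ and $\cB$ be Hermitian, let $d=\dim(\cN(\cA)\cap\cN(\cB))$, and
suppose that $\dim E_1(\zeta_0)=d$ for some $\zeta_0\in\C$. Then the KCF
of $\cA-\lambda\cB$ is made up of a $d\times d$ zero block and Jordan
blocks. Exactly $\dim E_k(\zeta)-d$ of the Jordan blocks at
$\zeta\in\C\cup\{\infty\}$ have size at least~$k$.
\end{lemma}

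\begin{proof}
Take an orthonormal basis that begins with a basis of the common null
space. Since $\cA$ and $\cB$ are Hermitian, the pencil becomes the direct
sum of $0_{d\times d}$ and a square pencil. The latter is nonsingular at
$\zeta_0$, so Weierstrass's theorem applies to it. Now $\dim E_k(\zeta)$
is invariant under strict equivalence and additive over direct sums. The
zero block contributes $d$, and Jordan blocks at other points contribute
nothing. For a Jordan block of size $\ell$ at $\zeta$ the chain equations
are $Sz_j=z_{j-1}$. It therefore contributes
$\dim(\cN(S)\cap\cR(S^{k-1}))$, which is one if $\ell\ge k$ and zero
otherwise.
\end{proof}


\section{The two-by-two block pencil}\label{sec:two}

In this section $H$ is any Hermitian matrix and $F$ is any matrix with the
same number of rows. Define
\[
  \cK=\{w\in\cN(F^*):Hw=0\},\qquad
  \cM=\{w\in\cN(F^*):Hw\in\cR(F)\},\qquad
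  d=\dim\cK.
\]

\begin{proposition}\label{prop:two}
The KCF of \eqref{eq:two} has exactly the blocks listed below.
\begin{enumerate}
  \item A $d\times d$ zero block.
  \item $\dim\cN(F^*)+\dim\cN(F)-\dim\cM$ blocks $N_1$.
  \item $\dim\cM-d$ blocks $N_3$.
  \item $\dim\cN(H)-d$ blocks $J_2(0)$.
  \item $\dim\cN(H-\zeta^2FF^*)-d$ blocks $J_1(\zeta)$ for each nonzero
    $\zeta\in\C$.
\end{enumerate}
\end{proposition}

\begin{proof}
Write $z_j=(w_j,s_j)$. The common null space of $\cA$ and $\cB$ is
$\cK_0=\cK\times\{0\}$, and it lies in every $E_k(\zeta)$.

\emph{Chains at a finite point $\zeta$.} The lower block row of the chain
equation says that $s_j=F^*(\zeta w_j+w_{j-1})$. With $w_0=w_{-1}=0$, the
upper block row then becomes
\begin{equation}\label{eq:finite}
  (H-\zeta^2FF^*)w_j=FF^*(2\zeta w_{j-1}+w_{j-2}).
\end{equation}
In particular, $\dim E_1(\zeta)=\dim\cN(H-\zeta^2FF^*)$. Consider a chain
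with $z_1\notin\cK_0$. Then $g=\|F^*w_1\|^2$ is positive, since
$F^*w_1=0$ would imply $s_1=0$ and $Hw_1=0$. Hence
$\zeta^2=w_1^*Hw_1/g$ is real, and so $w_1^*(H-\zeta^2FF^*)=0$. Multiply
\eqref{eq:finite} by $w_1^*$. If the chain has a second vector, we get
$2\zeta g=0$, so that $\zeta=0$. If it has a third vector as well, we get
$g=0$, which is impossible. On the other hand, at $\zeta=0$ the equation
for $j=2$ is always solved by $w_2=0$. In summary,
\begin{align*}
  &E_1(\zeta)=\cK_0\quad(\zeta^2\notin\mathbb R),
  &&E_2(\zeta)=\cK_0\quad(\zeta\ne0),\\
  &E_2(0)=E_1(0),
  &&E_3(0)=\cK_0.
\end{align*}
The first equality allows us to apply Lemma~\ref{lem:count}, which yields
items 1, 4, and~5.

\emph{Chains at infinity.} Here the equations are
\[
  Fs_j=Hw_{j-1}\quad\text{and}\quad F^*w_j=s_{j-1},
\]
so $E_1(\infty)=\cN(F^*)\times\cN(F)$. In a chain of length two we have
$w_1\in\cM$ and $\|s_1\|^2=w_2^*Fs_1=0$. Conversely, if $w\in\cM$, then
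$Hw=FF^*w'$ for some $w'$ because $\cR(F)=\cR(FF^*)$, and $(w,0)$,
$(0,F^*w')$, $(w',0)$ is a chain of length three. Finally, in a chain of
length four,
\[
  \|s_2\|^2=w_3^*Fs_2=w_3^*Hw_1=s_4^*F^*w_1=0,
\]
and thus $Hw_1=Fs_2=0$. It follows that
$E_2(\infty)=E_3(\infty)=\cM\times\{0\}$ and $E_4(\infty)=\cK_0$, and
Lemma~\ref{lem:count} yields items 2 and~3.
\end{proof}


\section{The restricted singular value decomposition}\label{sec:rsvd}

To state Zwaan's theorem we need the meaning of its symbols. Let $r_A$,
$r_B$, $r_C$, $r_{AB}$, $r_{AC}$, and $r_{ABC}$ be the ranks of $A$, $B$,
$C$, $[A\ B]$, $\mini{A\\C}$, and $\mini{A&B\\C&0}$. With the same
numbering as in \cite[Thm.~11]{Zwaan}, set
\begin{align*}
  p_1&=r_{ABC}+r_A-r_{AB}-r_{AC}, & p_5&=m_4=r_{AB}-r_A, & m_3&=m-r_B,\\
  p_2&=r_{AC}+r_B-r_{ABC},        & q_2&=n_1=r_{AC}-r_A, & n_4&=n-r_C,\\
  p_3&=r_{AB}+r_C-r_{ABC},        & p_6&=p-r_{AB},\\
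  p_4&=q_6=r_{ABC}-r_B-r_C,       & q_1&=q-r_{AC}.
\end{align*}

\begin{definition}\label{def:rsvd}
An RSVD of $(A,B,C)$ is a factorization
\[
  X^*AY=\Sigma_\alpha,\qquad X^*BU=\Sigma_\beta,\qquad
  V^*CY=\Sigma_\gamma,
\]
in which $X$ and $Y$ are nonsingular, $U$ and $V$ are unitary, and each
$\Sigma$ has nonnegative entries, at most one of them nonzero in any row
or column. A nonzero entry $\alpha$ in position $(k,l)$ of $\Sigma_\alpha$
determines a triplet $(\alpha,\beta,\gamma)$, where $\beta$ is the norm of
row $k$ of $\Sigma_\beta$ and $\gamma$ is the norm of column $l$ of
$\Sigma_\gamma$. The \emph{finite nonzero restricted singular values}
$\sigma_j$ are the quotients $\alpha/(\beta\gamma)$ of the triplets with
$\beta\gamma\ne0$.
\end{definition}

Such a factorization always exists \cite{Zha91,MG91}. The one in the
hypothesis of Zwaan's theorem also prescribes the order and scaling of the
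entries. It is an instance of Definition~\ref{def:rsvd} with the same
$\sigma_j$, and we have no use for its additional properties.

\begin{theorem}[Zwaan~{\cite[Thm.~13]{Zwaan}}]\label{thm:main}
For all $A\in\C^{p\times q}$, $B\in\C^{p\times m}$, and
$C\in\C^{n\times q}$, the KCF of \eqref{eq:cpf} has exactly the blocks
listed below.
\begin{enumerate}
  \item A $(p_6+q_1)\times(p_6+q_1)$ zero block.
  \item $p_4+q_6+m_3+n_4$ blocks $N_1$.
  \item $p_2+p_3$ blocks $N_3$.
  \item $p_5+q_2=m_4+n_1$ blocks $J_2(0)$.
  \item The four blocks $J_1(\pm\sqrt{\sigma_j})$ and
    $J_1(\pm i\sqrt{\sigma_j})$ for each of the finite nonzero restricted
    singular values $\sigma_1,\dots,\sigma_{p_1}$ of $(A,B,C)$, counted
    with multiplicity.
\end{enumerate}
\end{theorem}

\begin{proof}
We evaluate the dimensions in Proposition~\ref{prop:two} for the matrices
\eqref{eq:HF}. If $w=(x,y)$, then $Hw=(Ay,A^*x)$ and $F^*w=(B^*x,Cy)$.
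Hence $d=p_6+q_1$ and $\dim\cN(H)=p+q-2r_A=d+p_5+q_2$, which gives items 1
and~4. Moreover, $\cM=\cM_1\times\cM_2$, where
\[
  \cM_1=\{x\in\cN(B^*):A^*x\in\cR(C^*)\},\qquad
  \cM_2=\{y\in\cN(C):Ay\in\cR(B)\}.
\]
The map $(y,u)\mapsto y$ sends the null space of $\mini{A&B\\C&0}$ onto
$\cM_2$ and has kernel $\{0\}\times\cN(B)$. This, and the same argument
for the Hermitian transpose, show that
\[
  \dim\cM_2=q+r_B-r_{ABC}=q_1+p_2,\qquad
  \dim\cM_1=p+r_C-r_{ABC}=p_6+p_3.
\]
Item~3 follows. So does item~2, because $\dim\cN(F)=m_3+n_4$ and
$\dim\cN(F^*)=p+q-r_B-r_C=\dim\cM+2p_4$.

For item~5, let $\mu=\zeta^2\ne0$ and take the RSVD that defines the
$\sigma_j$. Congruence with $\diag(X,Y)$ turns $H-\mu FF^*$ into
\[
  \begin{bmatrix}
    -\mu\Sigma_\beta\Sigma_\beta^*&\Sigma_\alpha\\
    \Sigma_\alpha^*&-\mu\Sigma_\gamma^*\Sigma_\gamma
  \end{bmatrix}.
\]
Both products are diagonal, and the nonzero entries $\alpha$ of
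$\Sigma_\alpha$ couple disjoint pairs of coordinates. The matrix is
therefore a direct sum of $1\times1$ blocks that are constant multiples of
$\mu$ and, for each triplet, the block
\begin{equation}\label{eq:scalar}
  \begin{bmatrix}-\mu\beta^2&\alpha\\ \alpha&-\mu\gamma^2\end{bmatrix}.
\end{equation}
This block is nonzero and has determinant
$\mu^2\beta^2\gamma^2-\alpha^2$. Consequently,
\[
  \dim\cN(H-\zeta^2FF^*)-d=c+\#\{j:\zeta^4=\sigma_j^2\}
\]
with $c$ independent of $\zeta\ne0$. The left side counts the blocks
$J_1(\zeta)$, so it vanishes for all but finitely many $\zeta$, and $c=0$.
There are $p_1$ values $\sigma_j$, since the sizes of the blocks in items
1--4 add up to $p+q+m+n-4p_1$.
\end{proof}

The proof also supplies the eigenvectors of \cite[Cor.~14]{Zwaan}, up to
scalar factors.

\begin{corollary}
Let the entry $(k,l)$ of $\Sigma_\alpha$ determine a triplet
$(\alpha,\beta,\gamma)$ with $\beta\gamma\ne0$. Put $x=Xe_k$, $y=Ye_l$,
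$u=\beta^{-1}B^*x$, and $v=\gamma^{-1}Cy$, so that $u$ and $v$ are columns
of $U$ and $V$. If $\zeta^2=\varepsilon\alpha/(\beta\gamma)$ with
$\varepsilon=\pm1$, then
\[
  (\beta^{-1}x,\ \varepsilon\gamma^{-1}y,\ \zeta u,\ \varepsilon\zeta v)
\]
is an eigenvector of \eqref{eq:cpf} for the eigenvalue $\zeta$.
\end{corollary}

\begin{proof}
For $\mu=\zeta^2$, the block \eqref{eq:scalar} annihilates
$(\beta^{-1},\varepsilon\gamma^{-1})$. Thus
$w_1=(\beta^{-1}x,\varepsilon\gamma^{-1}y)$ solves \eqref{eq:finite} for
$j=1$, and $s_1=\zeta F^*w_1=(\zeta u,\varepsilon\zeta v)\ne0$.
\end{proof}

Zwaan labels the blocks in items 1--4 by triplets, and these labels can be
read from the first vectors of the chains. If $x=Xe_k$ and $y=Ye_l$ belong
to a nonzero entry of $\Sigma_\alpha$, then $Cy=0$ exactly when
$\gamma=0$, and $Ay\in\cR(B)$ exactly when $\beta\ne0$. Symmetric
statements hold for $x$. Hence the triplets $(1,1,0)$ have $y\in\cM_2$ and
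give $p_2$ of the blocks $N_3$, while the triplets $(1,0,1)$ have
$x\in\cM_1$ and give the other $p_3$. The blocks $N_1$ come from the
vectors $x$ and $y$ of the triplets $(1,0,0)$, together with $\cN(F)$.
Lastly, the columns of $X$ and $Y$ that belong to zero rows and columns of
$\Sigma_\alpha$ give a basis of $\cN(H)$. Those in $\cK$ account for the
zero block, labeled $(0,0,0)$, and the others for the blocks $J_2(0)$,
labeled $(0,1,1)$.


\section{The quotient and ordinary singular value decompositions}
\label{sec:qsvd}

The two remaining canonical forms, \cite[Thms.~9 and~5]{Zwaan}, are
special cases.

\begin{corollary}
If $B=I$, then the KCF of \eqref{eq:cpf} has a square zero block of order
$q-r_{AC}$, and it has $n-r_C$ blocks $N_1$, $r_{AC}-r_C$ blocks $N_3$,
and $p+r_{AC}-2r_A$ blocks $J_2(0)$. Its other blocks are
$J_1(\pm\sqrt\sigma)$ and $J_1(\pm i\sqrt\sigma)$, where $\sigma$ runs
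through the finite nonzero quotient singular values of $(A,C)$.

If also $C=I$, then $\sigma$ runs through the nonzero singular values of
$A$, and the only blocks besides these are $p+q-2r_A$ copies of $J_2(0)$.
\end{corollary}

\begin{proof}
A quotient singular value decomposition $U^*AY=\Sigma_\alpha$,
$V^*CY=\Sigma_\gamma$ is an RSVD of $(A,I,C)$ with $X=U$ and
$\Sigma_\beta=I$. Insert $m=r_B=r_{AB}=p$ and $r_{ABC}=p+r_C$ in
Theorem~\ref{thm:main}. For $C=I$, use an ordinary singular value
decomposition, so that $Y=V$, $\Sigma_\gamma=I$, and $n=r_C=r_{AC}=q$.
\end{proof}


\section{Conclusion}\label{sec:con}

The KCF of the cross product--free pencil follows from two short
computations with Jordan chains and a count of dimensions. The argument
also explains the possible block sizes, namely two at zero, one or three
at infinity, and one elsewhere. They are shared by all pencils
\eqref{eq:two} with Hermitian $H$, whether or not these come from a
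singular value problem.

Unlike the reduction in \cite{Zwaan}, our proof does not write down
transformations that bring the pencil to its KCF; the theorem does not
require them. The numerical advantages and costs of the pencil are
discussed in \cite{Zwaan}.


\end{document}
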